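# Counting Soft Specialists: α-Rényi Ensembles and the Number of Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** The α-Rényi objective of Cordero-Encinar, Tyukin and Duncan trains an ensemble whose members specialise on heterogeneous data. We ask how many specialists it creates when the data come from $k$ sources. At $\alpha=1$ the unregularised objective is nonparametric maximum likelihood, which overcounts. We show that lowering $\alpha$ can remove the surplus entirely. For univariate Gaussian sources with arbitrary spacing and weights, the average responsibility has at most $k$ peaks, for every ensemble. The optimal ensemble therefore has at most $k$ atoms, and a stationary configuration of any number of particles occupies at most $2k-1$ positions. With $N$ observations, the bound of $k$ atoms holds with probability tending to one if and only if $1-\alpha\gg N^{-1/2}$. It holds uniformly over the sources if and only if $1-\alpha\gg N^{-1/(2k)}$. In general smooth models, exact recovery is governed by an explicit certificate, which we verify for collinear Gaussian sources and for long sequences of independent tokens. Some condition is needed, since three Gaussian sources in the plane can produce a fourth specialist.

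## 1 Introduction

Training data are often pooled from a few sources, such as tasks, groups of annotators, or a clean and a poisoned corpus. Cordero-Encinar, Tyukin and Duncan [1] fit such data by a distribution $Q$ over parameters, using the loss
$$\ell_\alpha(Q;z)=-\frac1\alpha\log\int_\Theta p_\theta(z)^\alpha\,Q(d\theta),\qquad \alpha\in(0,1].$$
They determine when a single parameter becomes locally unstable, and they interpret the resulting specialists as a sign of conflict in the data.

This interpretation raises a question which their analysis does not address. If there are $k$ sources, does the ensemble contain $k$ specialists? The objective does not mention $k$, is convex in $Q$, and has no penalty on the number of atoms. It could split one source among many members, or create members which correspond to no source.

One body of evidence concerns $\alpha=1$, where minimising the empirical loss gives the nonparametric maximum likelihood estimator (NPMLE) of a mixing distribution [2]. The Gaussian NPMLE has $O(\log N)$ atoms on the line [3], and support bounds are now available in every dimension [4]. For finite mixtures it estimates the density at the parametric rate [5]. These results do not identify the number of atoms with $k$, and Proposition 3 below shows that no such identification holds at $\alpha=1$.

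A second line of work estimates $k$ through an added penalty. This may be attached to a non-convex likelihood [6, 7] or to a convex least-squares criterion [8, 9, 10]. A third, deterministic annealing, studies the Gaussian version of $\ell_\alpha$ and shows that its minimisers are discrete and undergo phase transitions as $\alpha$ varies [11]. To our knowledge, their size has not been bounded by the number of sources.

In this paper we show that taking $\alpha<1$ acts as a selection rule for $k$. We prove four results.

1. In the univariate Gaussian model, the function which drives the ensemble has at most $k$ local maxima, for every $Q$ (Proposition 1). No separation or minimal weight is assumed.
2. We give a necessary and sufficient condition for the empirical minimiser not to overcount, along arbitrary sequences of sources and values of $\alpha$ (Corollary 1).
3. We give a criterion for exact recovery in smooth models of any dimension, verify it in two settings, and exhibit overcounting in the plane (Propositions 4–6).
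4. We bound the number of modes of the α-Rényi posterior and the number of distinct particles at every stationary point (Corollary 2).

Proofs are in Appendix A. Appendix B discusses earlier work and the origin of the tools we use.

## 2 Setup

### 2.1 Sources, specialists and responsibilities

Let $\Theta\subset\mathbb R^d$ be compact. The observations $z_1,\dots,z_N$ are independent, with law $P^\star$ and density
$$p_G=\sum_{j=1}^k\gamma_j\,p_{\theta_j},\qquad G=\sum_{j=1}^k\gamma_j\delta_{\theta_j}\in\mathcal P(\Theta).$$
We call the $\theta_j$ *sources*, and write $\mathcal G_k$ for the probability measures on $\Theta$ with at most $k$ atoms. The empirical law is $P_N$. An *optimal ensemble for $P$* is a minimiser of $\int\ell_\alpha(Q;z)P(dz)$ over $\mathcal P(\Theta)$, and its support points are its *specialists*. Priors are added in Section 4.

Averaging the responsibilities of [1] over the data gives the *responsibility profile*
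$$W_{P,Q}(\theta)=\int\frac{p_\theta(z)^\alpha}{\int p_u(z)^\alpha Q(du)}\,P(dz).$$
The first variation of the objective is $-W_{P,Q}/\alpha$, and $\int W_{P,Q}\,dQ=1$. Convexity gives the usual optimality condition [2]:
$$Q\text{ is optimal for }P\iff W_{P,Q}\le1\text{ on }\Theta,\qquad\text{and then }W_{P,Q}=1\text{ on }\operatorname{supp}Q.\tag{1}$$
Every specialist is thus a global maximum of the profile.

### 2.2 The Gaussian location model

Except in Section 3.3, we take $\Theta=[-R,R]$ and $p_\theta(z)=\varphi_1(z-\theta)$, where $\varphi_v$ is the $\mathcal N(0,v)$ density. Put
$$t=\frac1\alpha-1,\qquad \nu_Q=Q*\mathcal N(0,t),\qquad q_Q=Q*\varphi_{1+t}=\nu_Q*\varphi_1 .$$
Then $\alpha\ell_\alpha(Q;z)=-\log q_Q(z)$ up to a constant depending on $\alpha$, and
$$W_{P^\star,Q}=(p_G/q_Q)*\varphi_{1+t}.\tag{2}$$
For finite-sample statements we fix $\alpha_0\in(0,1)$ and take $\alpha\in[\alpha_0,1]$. Positive constants $c,C$ depend only on $k,R,\alpha_0$ unless stated otherwise.

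## 3 The number of specialists

### 3.1 Properties of the responsibility profile

Call $f:\mathbb R\to\mathbb R$ *$k$-peaked* if there are no points $x_0<\dots<x_{2k}$ with
$$f(x_{2j-1})<\min\{f(x_{2j-2}),f(x_{2j})\},\qquad j=1,\dots,k.$$
This property is preserved by pointwise limits and by increasing transformations of $f$.

**Lemma 1 (Peaks of a likelihood ratio).** *If $G$ has at most $k$ atoms and $\nu$ is any non-zero finite positive measure on $\mathbb R$, then $(G*\varphi_1)/(\nu*\varphi_1)$ is $k$-peaked.*

The bound does not depend on the denominator, so it applies to every ensemble. The convolution in (2) upgrades it to a bound on critical points. Call a smooth function on an interval *$k$-modal* if its derivative has at most $2k-1$ zeros, counted with multiplicity, and it has at most $k$ local maxima, including any at endpoints.

**Proposition 1 (No spurious specialists in the population).** *Let $G\in\mathcal G_k$, $\alpha\in(0,1]$ and $Q\in\mathcal P(\Theta)$. Then $W_{P^\star,Q}$ is $k$-modal on $\Theta$, unless $\alpha=1$ and $Q=G$. In particular, the optimal ensemble for $P^\star$ has at most $k$ specialists for every $\alpha\in(0,1]$.*

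### 3.2 Stability under sampling

At $\alpha=1$ and $Q=G$ the profile is constant, so arbitrarily small noise can create many maxima. For $\alpha<1$ no ensemble fits the data exactly, and the profile cannot be flat. We measure this effect by the *misfit*
$$\Gamma_\alpha(G)=\min_{Q\in\mathcal P(\Theta)}\operatorname{KL}(p_G\,\|\,q_Q).$$

**Lemma 2 (Size of the misfit).** *For $G\in\mathcal G_k$ there is $c_G>0$ such that, for $\alpha\in[\alpha_0,1]$,*
$$c_G(1-\alpha)^2\le\Gamma_\alpha(G)\le C(1-\alpha)^2 .$$
*Moreover,*
$$c(1-\alpha)^{2k}\le\inf_{G\in\mathcal G_k}\Gamma_\alpha(G)\le C(1-\alpha)^{2k}.$$

The shape of the profile survives sampling once the misfit is large compared with $1/N$.

**Proposition 2 (Finite-sample profile).** *Let $G\in\mathcal G_k$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the function $W_{P_N,Q}+\xi$ is $k$-modal on $\Theta$ simultaneously for all $Q\in\mathcal P(\Theta)$, all $\alpha\in[\alpha_0,1]$ with*
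$$N\,\Gamma_\alpha(G)\ge C/\delta,\tag{3}$$
*and all smooth $\xi$ with $\|\xi\|_{C^{2k}(\Theta)}\le c\sqrt{\Gamma_\alpha(G)}$. For these $\alpha$, every optimal ensemble for $P_N$ then has at most $k$ specialists.*

When the misfit is of order $1/N$ or less, no fixed bound holds with probability tending to one.

**Proposition 3 (Overcounting below the threshold).** *Let $m\ge1$ and $B>0$. There are $c'>0$ and $N_0$, depending on $k,R,\alpha_0,m,B$, such that the following holds. If $N\ge N_0$, $G\in\mathcal G_k$, $\alpha\in[\alpha_0,1]$ and $N\Gamma_\alpha(G)\le B$, then with probability at least $c'$ every optimal ensemble for $P_N$ has more than $m$ specialists.*

Let $K_N$ be the largest number of specialists of an optimal ensemble for $P_N$.

**Corollary 1 (Exact thresholds).** *For arbitrary sequences $G_N\in\mathcal G_k$ and $\alpha_N\in[\alpha_0,1]$,*
$$\mathbb P_{G_N}(K_N\le k)\to1\iff N\,\Gamma_{\alpha_N}(G_N)\to\infty.$$
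*In particular:*

1. *For fixed $G\in\mathcal G_k$, $\mathbb P_G(K_N\le k)\to1$ if and only if $N^{1/2}(1-\alpha_N)\to\infty$.*
2. *$\inf_{G\in\mathcal G_k}\mathbb P_G(K_N\le k)\to1$ if and only if $N^{1/(2k)}(1-\alpha_N)\to\infty$.*

The schedule $1-\alpha_N=1/\log N$ satisfies the second condition for every $k$. It makes $K_N$ an asymptotic lower confidence bound for the number of sources, valid uniformly on each $\mathcal G_k$. Only a one-sided bound can be uniform, because a source of sufficiently small weight is undetectable [12].

### 3.3 Exact recovery in general models

We now let $p_\theta$ be a general family of positive densities, smooth in $\theta$. Conditional models are included by absorbing the law of the input into the dominating measure. The set $\Theta$ is a closed ball or box in $\mathbb R^d$. The sources are distinct interior points with positive weights. We assume:

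**(R1)** The variables $\sup_{\theta,\theta'}p_\theta/p_{\theta'}$ and $\sup_\theta|\partial^m_\theta\log p_\theta|$, for every multi-index $m\ne0$, have all moments under $P^\star$.

**(R2)** The $k(d+1)$ functions $p_{\theta_j}/p_G$ and $\partial_i p_{\theta_j}/p_G$ are linearly independent in $L^2(P^\star)$.

Both conditions hold in the Gaussian location model on $\mathbb R^d$.

Let $\beta_0=(\gamma_j,\theta_j)_{j\le k}$, let $\tau_j=\gamma_jp_{\theta_j}/p_G$, and let $\mathbb E_\theta$ denote expectation under $p_\theta$. For a perturbation $h=(\dot\gamma_j,\dot\theta_j)_{j\le k}$ of $\beta_0$, define
$$s_h=\frac{\sum_j\big(\dot\gamma_jp_{\theta_j}+\gamma_j\dot\theta_j^\top\nabla p_{\theta_j}\big)}{p_G},\qquad \Phi(\theta)=\mathbb E_\theta\sum_j\tau_j\log\frac{p_\theta}{p_{\theta_j}} .$$
The values and gradients of $\theta\mapsto\mathbb E_\theta s_h$ at the sources are the inner products of $s_h$ with the functions in (R2). Hence there is a unique $h_\star$ for which the *certificate*
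$$\psi(\theta)=\Phi(\theta)+\mathbb E_\theta s_{h_\star}$$
vanishes, with its gradient, at every source. We call $\psi$ *strict* if it is positive elsewhere on $\Theta$ and its Hessian is positive definite at every source.

**Proposition 4 (Recovery of the sources).** *Assume (R1) and (R2), and let $\alpha_N\to1$ with $\sqrt N(1-\alpha_N)\to\infty$.*

1. *If $\psi$ is strict, then with probability tending to one the optimal ensemble for $P_N$ is unique and has exactly $k$ specialists. Suitably labelled, their weights and locations satisfy*
$$\beta_N=\beta_0+(1-\alpha_N)\big(h_\star+o_P(1)\big).$$
2. *If $\psi$ is negative somewhere on $\Theta$, there is a fixed neighbourhood of $\beta_0$ which, with probability tending to one, contains no optimal ensemble with $k$ atoms.*

In the first case, a single convex programme finds $k$ and estimates the sources. Its error can be brought within any diverging factor of $N^{-1/2}$.

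**Remark 1 (Relation to the stability matrix).** For $k=1$ we have $\psi(\theta)=\operatorname{KL}(p_\theta\|p_{\theta_1})$. The Hessian of $(1-\alpha)\psi$ at $\theta_1$ is then the stability matrix $(1-\alpha)I(\theta_1)$ of [1], where $I$ is the Fisher information. The certificate extends that criterion to several sources, and it also tests for new specialists far from the existing ones.

**Proposition 5 (Two settings with a strict certificate).** *Conditions (R1) and (R2) hold and $\psi$ is strict in the following cases.*

1. *(Collinear sources.) The model is $\mathcal N(\theta,I_d)$ and the sources lie on a line. This covers every $G$ when $d=1$ or $k\le2$.*
2. *(Long sequences.) The model is $p_\theta=g_\theta^{\otimes T}$ with $T$ sufficiently large, depending on $G$ and the family $g_\theta$. Here $g_\theta$ is a smooth, positive, identifiable family which satisfies (R1) and has non-singular Fisher information at the sources.*

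The smallest Gaussian configuration outside the first case already overcounts, even with infinite data.

**Proposition 6 (A fourth specialist in the plane).** *Let the model be $\mathcal N(\theta,I_2)$, with $\Theta$ the unit disc. Let $G$ be uniform on the vertices of an equilateral triangle centred at the origin, with circumradius $a$. There is $a_0>0$ such that, if $0<a\le a_0$ and $0<1/\alpha-1\le a^2/4$, the optimal ensemble for $P^\star$ has at least four specialists.*

At $\alpha=1$ the optimal ensemble is $G$ itself. The number of specialists is therefore not monotone in $\alpha$.

## 4 Posteriors and finite-particle approximations

We return to the univariate Gaussian model and add a prior $\pi_0\propto e^{-U}$ on $\Theta$, with $U$ smooth. By [1, Proposition 1], the α-Rényi posterior with regularisation weight $\lambda>0$ is characterised by
$$\frac{dQ}{d\pi_0}\propto\exp\Big(\frac{N}{\lambda\alpha}W_{P_N,Q}\Big).\tag{4}$$
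The training objective used in [1], with $Q^M=M^{-1}\sum_i\delta_{u_i}$ and $\lambda\ge0$, is
$$\mathcal J(u_{1:M})=\sum_{n=1}^N\ell_\alpha(Q^M;z_n)+\frac\lambda M\sum_{i=1}^MU(u_i).$$
It is not convex, and [1] leaves open what properties its stationary points have. Proposition 2 applies to them because it holds for all $Q$ at once.

**Corollary 2 (Modes and stationary points).** *Work on the event of Proposition 2. Assume (3) and $\lambda\|U\|_{C^{2k}(\Theta)}\le cN\sqrt{\Gamma_\alpha(G)}$.*

1. *Every solution of (4) has a Lebesgue density with at most $k$ modes.*
2. *For every $M$, each zero of $\nabla\mathcal J$ in $\Theta^M$ has at most $2k-1$ distinct particle positions.*
3. *If the Hessian of $\mathcal J$ is positive semidefinite at such a point, at most $k$ of these positions carry more than one particle.*

The condition on the prior holds for all $\lambda$ when the prior is uniform. Under (3), it also holds for any fixed $\lambda$ and $U$ once $N$ is large. Adding particles thus refines the weights, while the number of distinct members stays at most $2k-1$.

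**Example 1 (A particle between two sources).** The bound $2k-1$ cannot be replaced by $k$. Take the population objective with $\lambda=0$, $G=\frac12(\delta_{-a}+\delta_a)$ and $\alpha(1+a^2)>1$, and place three particles at $(-b,0,b)$. At $b=0$ the profile has second derivative $\alpha^2(1+a^2)-\alpha>0$, so the risk initially decreases in $b$. As $b\to\infty$ the risk tends to its value at $b=0$ plus $\alpha^{-1}\log3$. It therefore has a minimum at some $b\in(0,\infty)$. For $R>b$, symmetry makes this a stationary point with three distinct positions.

## 5 Discussion

In [1], $\alpha$ controls how strongly ensemble members cooperate. The results here give it a second role. Taking $\alpha<1$ prevents an exact fit, and in the univariate Gaussian model the remaining discrepancy has a rigid shape with at most $k$ peaks. Spurious specialists disappear exactly when this discrepancy exceeds the sampling noise.

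The results have limits. The bounds that hold for every ensemble are proved only for the univariate Gaussian model, and Proposition 6 rules out a direct extension to the plane. The parameter set is compact throughout, and the constants in Proposition 2 are not explicit. The result for long sequences assumes independent tokens and an identifiable parametrisation, so it does not cover LoRA ensembles as they are trained in practice. We do not know whether Proposition 1 holds for Poisson or binomial sources.

## A Proofs

We use two classical facts [13]. First, all minors of $(\varphi_1(x_l-u_i))_{l,i}$ are positive when both sequences are strictly increasing. Second, Fekete's criterion states that if all minors of a matrix on consecutive rows and consecutive columns are positive, then all its minors are positive.

### Proof of Lemma 1

We may assume that $G$ has exactly $k$ atoms. By weak approximation, we may also assume that $\nu$ has finite support, disjoint from that of $G$, with atoms on both sides of $\operatorname{supp}G$ and in each of its gaps. Let $r$ denote the ratio.

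List the atoms of $G+\nu$ as $u_0<\dots<u_n$, with masses $c_i$. Set $a_i=1$ if $u_i$ is an atom of $G$, and $a_i=0$ otherwise. Given $x_0<\dots<x_{2k}$, define
$$A_{li}=\frac{c_i\varphi_1(x_l-u_i)}{\sum_jc_j\varphi_1(x_l-u_j)},\qquad \bar A_{li}=\sum_{j\ge i}A_{lj},\qquad B_{li}=\bar A_{li}-\bar A_{l-1,i}\quad(l,i\ge1).$$
All minors of $A$ are positive, $\bar A_{l0}=1$, and $(Aa)_l=r(x_l)/(1+r(x_l))$.

Consider the minor of $\bar A$ on rows $l,\dots,l+m$ and columns $0<i_1<\dots<i_m$. Differencing the rows shows that it equals the minor of $B$ on rows $l+1,\dots,l+m$ and columns $i_1,\dots,i_m$. If we instead subtract from each column the next one, the columns become sums of columns of $A$ over the successive blocks $[0,i_1),\dots,[i_m,n]$. The minor is then a sum of minors of $A$, so it is positive. By Fekete's criterion, all minors of $B$ are positive.

Put $b_l=(Aa)_l-(Aa)_{l-1}$. Summation by parts gives $b_l=\sum_{i\ge1}B_{li}(a_i-a_{i-1})$. The non-zero increments of $a$ form the vector $e=(1,-1,\dots,1,-1)$ of length $2k$. Thus $b=B'e$ for a square submatrix $B'$ of $B$. By Cramer's rule,
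$$1=e_1=\sum_{l=1}^{2k}(-1)^{l+1}\kappa_l\,b_l,\qquad\text{with all }\kappa_l>0 .$$
If the points $x_l$ violated the definition of $k$-peakedness, every term on the right would be negative. ∎

### Proof of Proposition 1

Square brackets denote divided differences, with repeated nodes allowed. If a smooth function $W$ is not $k$-modal on $\Theta$, then $F=W'$ satisfies
$$F[y_1,\dots,y_i]=0\quad(1\le i\le2k-1),\qquad F[y_1,\dots,y_{2k-1},x]\ge0\tag{5}$$
for some $y_1\le\dots\le y_{2k-1}\le x$ in $\Theta$. This is clear if $F$ has $2k$ zeros counted with multiplicity. Otherwise $W$ has $k+1$ strict local maxima, so $F$ takes the signs $-,+,\dots,-,+$ at $2k$ increasing points. We then take the last of these points as $x$ and intermediate zeros as the $y_i$.

**Lemma 3 (Gaussian smoothing).** *Let $f\in C^1(\mathbb R)$ be non-constant and $k$-peaked, with $f$ and $f'$ of at most exponential growth. Put $F=(f*\varphi_v)'$. If $F$ vanishes at $y_1\le\dots\le y_{2k-1}$, counted with multiplicity, then $F(x)/\prod_i(x-y_i)$, extended by continuity, is negative on $\mathbb R$. In particular, $F$ does not satisfy (5).*

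*Proof.* The derivative $f'$ cannot take the signs $-,+,\dots,-,+$ at $2k$ increasing points. Otherwise the two outer points, together with the extrema of $f$ on the intervening intervals, would contradict $k$-peakedness. So $f'$ has $m\le2k-1$ sign changes, and its last sign is negative if $m=2k-1$. Choose $s_1<\dots<s_m$ such that $f'(z)\prod_i(z-s_i)$ does not change sign.

The function $F(x)$ is a positive smooth multiple of $\Lambda(x/v)$, where
$$\Lambda(x)=\int e^{xz}f'(z)e^{-z^2/(2v)}dz .$$
The function $\prod_i(\partial_x-s_i)\Lambda$ has no real zero. By Rolle's theorem, each operator $\partial_x-s=e^{sx}\partial_xe^{-sx}$ removes at most one zero, counted with multiplicity. Hence $F$ has at most $m$ zeros.

Under the hypothesis, $m=2k-1$ and the quotient has no zero. It is negative because $e^{-s_mx}\Lambda(x)\to-\infty$ as $x\to\infty$. ∎

The ratio $p_G/q_Q$ is $k$-peaked by Lemma 1, and it and its derivative grow at most exponentially. It is constant only if $\nu_Q=G$, which means $\alpha=1$ and $Q=G$. In all other cases, (2) and Lemma 3 show that the profile is $k$-modal. The bound on specialists follows from (1), and it is immediate in the excluded case. ∎

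### A moment comparison

For a signed measure $\mu$, let $\|\mu\|_n=\max_{0\le j\le n}|\int u^jd\mu|$. Put $L=2R+1$.

**Lemma 4.** *Let $G\in\mathcal G_m$, $Q\in\mathcal P(\Theta)$, $v\ge1$ and $s\ge0$, with $v+s\le1/\alpha_0$. Put $\nu=Q*\mathcal N(0,s)$, $p=G*\varphi_v$, $q=\nu*\varphi_v$ and $\epsilon=\|G-\nu\|_{2m}$. With constants depending on $m,R,\alpha_0$,*
$$|(p/q-1)^{(j)}(z)|\le C\epsilon\,e^{L|z|},\qquad j=0,1,2,\tag{6}$$
$$c\,\epsilon^2\le\operatorname{KL}(p\|q)\le\chi^2(p\|q)\le C\epsilon^2.\tag{7}$$

*Proof.* Let $\Pi(u)=\prod_{i=1}^m(u-\theta_i)^2$, where the $\theta_i$ list the atoms of $G$, with repetitions if necessary. Its coefficients are bounded, so
$$0\le\int\Pi\,d\nu=\int\Pi\,d(\nu-G)\le C\epsilon.\tag{8}$$
Write $\mathcal E(z)$ for any bound of the form $C(1+|z|)^Ce^{R|z|}\varphi_{v+s}(z)$. Each derivative of $\varphi_{v'}(z-\theta)$ has such a bound, uniformly over $\theta\in\Theta$ and $v'\in[v,v+s]$.

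Fix $z$ and $j\le 2$. Let $f(u)=\varphi_v^{(j)}(z-u)$, and let $H$ be its Hermite interpolant at the $2m$ roots of $\Pi$. Then
$$(p-q)^{(j)}(z)=\int H\,d(G-\nu)-\int\Pi(u)\,f[\theta_1,\theta_1,\dots,\theta_m,\theta_m,u]\,\nu(du).$$
By Newton's formula the coefficients of $H$ are bounded by $\mathcal E(z)$. The first term is therefore at most $\epsilon\,\mathcal E(z)$ in absolute value.

By the Hermite–Genocchi formula, the divided difference is an average of $f^{(2m)}((1-\sigma)\bar\theta+\sigma u)/(2m)!$ over $\sigma\in[0,1]$ and $\bar\theta\in\Theta$, with weights not depending on $u$. Write $u=\theta+\sqrt sZ$, with $\theta\sim Q$ and $Z$ standard normal, and condition on $\theta$. Expand in Hermite polynomials:
$$\Pi(\theta+\sqrt sZ)=\sum_{i\le2m}c_i\,\mathrm{He}_i(Z).$$
This polynomial is non-negative, so $c_0$ is its $L^1$ norm. Equivalence of norms on polynomials of degree at most $2m$ gives $|c_i|\le Cc_0$. With $\theta'=(1-\sigma)\bar\theta+\sigma\theta\in\Theta$, Gaussian integration by parts gives
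$$\big|\mathbb E[\mathrm{He}_i(Z)f^{(2m)}(\theta'+\sigma\sqrt sZ)]\big|=(\sigma\sqrt s)^i\,\big|\varphi_{v+\sigma^2s}^{(j+2m+i)}(z-\theta')\big|\le\mathcal E(z).$$
Since $\int c_0\,dQ=\int\Pi\,d\nu$, inequality (8) bounds the second term by $\epsilon\,\mathcal E(z)$ as well.

We also have $q(z)\ge ce^{-R|z|}\varphi_{v+s}(z)$ and $|q^{(j)}(z)|\le C(1+|z|)^jq(z)$. The quotient rule now gives (6), and the upper bound in (7) follows by integration.

For the lower bound, note that for any polynomial $g$ the Cauchy–Schwarz inequality gives
$$\Big(\int g\,(p-q)\Big)^2\le2\int g^2(p+q)\int(\sqrt p-\sqrt q)^2\le2\operatorname{KL}(p\|q)\int g^2(p+q).\tag{9}$$
Apply this to the polynomials satisfying $(g*\varphi_v)(u)=u^j$, for $j\le2m$. ∎

### Proof of Lemma 2

By (7) with $v=1$ and $s=t$, $\sqrt{\Gamma_\alpha(G)}$ is comparable to $\min_Q\|G-\nu_Q\|_{2k}$. Also, $t$ is comparable to $1-\alpha$. Taking $Q=G$ bounds the minimum by $Ct$.

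Let $\omega(u)=\prod_{i\le k}(u-\theta_i)$. By (8) and equivalence of norms,
$$C\|G-\nu_Q\|_{2k}\ge\min_{\theta\in\Theta}\mathbb E\,\omega(\theta+\sqrt tZ)^2\ge c\min_{\theta\in\Theta}\sum_{i=0}^kt^i\,\omega^{(i)}(\theta)^2 .$$
The term $i=k$ gives the uniform lower bound $ct^k$. For fixed $G$, take $k$ to be its exact number of atoms. Then $\omega$ and $\omega'$ have no common zero, and the terms $i=0,1$ give $c_Gt$.

Finally, for small $t$ let $G$ be the $k$-point Gauss quadrature rule of $\mathcal N(0,t)$, and take $Q=\delta_0$. The first $2k-1$ moments of $G$ and $\nu_Q$ agree, and the next ones differ by $O(t^k)$. For $t$ bounded away from zero, the required upper bound follows from $\Gamma_\alpha(G)\le C$. ∎

### Proof of Proposition 2

*Deterministic stability.* We claim that there is $c_1>0$ with the following property. If $\epsilon=\|G-\nu_Q\|_{2k}>0$ and $\|\xi\|_{C^{2k}(\Theta)}\le c_1\epsilon$, then $W_{P^\star,Q}+\xi$ is $k$-modal on $\Theta$.

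Suppose not. Then there are counterexamples $(G_n,Q_n,\alpha_n,\xi_n)$ with $\|\xi_n\|_{C^{2k}}/\epsilon_n\to0$. Let $q_n=Q_n*\varphi_{1/\alpha_n}$ and
$$f_n=(p_{G_n}/q_n-1)/\epsilon_n .$$
Pass to a subsequence along which $Q_n\to Q$ weakly and $\alpha_n\to\alpha$. By (6) and the Arzelà–Ascoli theorem, we may also assume that $f_n\to f$ in $C^1$ on compact sets, with $|f|+|f'|\le Ce^{L|z|}$.

Each $f_n$ is $k$-peaked by Lemma 1, so $f$ is $k$-peaked. Moreover $\int f_nq_n=0$, and $\int f_n^2q_n\ge c$ by (7). Both relations pass to the limit by dominated convergence, so $f$ is not constant.

By (2), the derivatives of the perturbed profiles, divided by $\epsilon_n$, are
$$F_n=f_n'*\varphi_{1/\alpha_n}+\xi_n'/\epsilon_n .$$
They converge in $C^{2k-1}(\Theta)$ to $F=f'*\varphi_{1/\alpha}$. Each $F_n$ satisfies (5), and along a further subsequence the nodes converge. Divided differences of order at most $2k-1$ are jointly continuous in the nodes and in the function, for the $C^{2k-1}$ norm. So $F$ satisfies (5), contradicting Lemma 3. This proves the claim.

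*Sampling error.* For laws with distribution functions $F_P$ and $F_{P'}$, set
$$D(P,P')=\int|F_P-F_{P'}|\,e^{L|z|}dz .$$
Integration by parts gives
$$\Big|\int g\,d(P-P')\Big|\le D(P,P')\sup_z|g'(z)|e^{-L|z|}.\tag{10}$$
Suppose the sample is drawn from $P=Q'*\varphi_v$, with $Q'\in\mathcal P(\Theta)$ and $1\le v\le1/\alpha_0$. By Minkowski's inequality,
$$\big(\mathbb E\,D(P_N,P)^2\big)^{1/2}\le N^{-1/2}\int\sqrt{F_P(1-F_P)}\,e^{L|z|}dz\le CN^{-1/2}.\tag{11}$$

For $j\le2k$ and $\theta\in\Theta$ we have $|\partial_z\partial_\theta^j\{\varphi_{1+t}(z-\theta)/q_Q(z)\}|\le Ce^{L|z|}$. By (10), (11) and Markov's inequality, with probability at least $1-\delta$,
$$\sup_{Q,\alpha}\|W_{P_N,Q}-W_{P^\star,Q}\|_{C^{2k}(\Theta)}\le C(N\delta)^{-1/2}.$$
By (7), $\epsilon\ge c\sqrt{\Gamma_\alpha(G)}$ for every $Q$. With suitable constants in the statement, the sampling error and $\xi$ each have norm at most $c_1\epsilon/2$. The claim then gives $k$-modality, and (1) gives the bound on specialists. ∎

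### Proof of Proposition 3

Here constants may also depend on $m$ and $B$. We construct a nearby law under which overcounting is likely, and then change measure.

Let $Q_0$ be the optimal ensemble for $P^\star$. It has at most $k$ atoms by Proposition 1. Let $Q_1$ be uniform on $m+1$ equally spaced points from $-R$ to $R$. For a constant $A$ chosen below and $N>A^2$, put
$$\rho=A/\sqrt N,\qquad Q'=(1-\rho)Q_0+\rho Q_1,\qquad q'=q_{Q'},$$
and let $P'$ have density $q'$. Then $Q'$ has at most $m'=k+m+1$ atoms.

Let $\hat Q$ be optimal for $P_N$, and write $\hat q=q_{\hat Q}$ and $\epsilon=\|Q'-\hat Q\|_{2m'}$. Integrating (1) against $Q'$ gives $\int(q'/\hat q-1)\,dP_N\le0$. Apply Lemma 4 with $v=1/\alpha$ and $s=0$, together with (10):
$$c\epsilon^2\le\chi^2(q'\|\hat q)\le\int(q'/\hat q-1)\,d(P'-P_N)\le C\epsilon\,D(P_N,P').$$
Hence $\epsilon\le CD(P_N,P')$.

Suppose that $\hat Q$ is supported on $u_1,\dots,u_m$, and let $\hat\Pi(u)=\prod_i(u-u_i)^2$. Some atom of $Q_1$ is at distance at least $R/m$ from every $u_i$. Therefore
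$$c\rho\le\int\hat\Pi\,d(Q'-\hat Q)\le C\epsilon .$$
Thus $\rho\le C_1D(P_N,P')$, where $C_1$ does not depend on $A$. On the event $E=\{C_1D(P_N,P')<\rho\}$, every optimal ensemble consequently has more than $m$ specialists. By (11) we can fix $A$ so that $E$ has probability at least $1/2$ under sampling from $P'$.

By (7) and $N\Gamma_\alpha(G)\le B$,
$$\|G-\nu_{Q'}\|_{2k}\le\|G-\nu_{Q_0}\|_{2k}+C\rho\le C/\sqrt N .$$
Lemma 2 shows that $t\le1/2$ for $N\ge N_0$. Then (6) gives
$$\operatorname{KL}(q'\|p_G)\le\int\frac{(q'-p_G)^2}{p_G}\le\frac CN\int e^{2L|z|}\frac{q'(z)^2}{p_G(z)}\,dz\le\frac{C_2}{N}.$$
By data processing, $C_2\ge\frac12\log(1/\mathbb P_G(E))-\log2$. Hence $\mathbb P_G(E)\ge e^{-2C_2}/4$. ∎

### Proof of Corollary 1

If $N\Gamma_{\alpha_N}(G_N)\to\infty$, apply Proposition 2 with $\delta=C/(N\Gamma_{\alpha_N}(G_N))$. Otherwise, apply Proposition 3 with $m=k$ along a subsequence on which this quantity is bounded. The two special cases follow from Lemma 2. ∎

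### Proof of Proposition 4

For $\beta=(v_j,u_j)_{j\le k}$ near $\beta_0$, let $Q_\beta=\sum_jv_j\delta_{u_j}$, without normalising the weights. Write $W_N(\theta;\beta,\alpha)$ and $W(\theta;\beta,\alpha)$ for its profiles under $P_N$ and $P^\star$. Put $\eta_N=1-\alpha_N$.

By (R1), every partial derivative of the integrand defining $W$ has a square-integrable envelope, uniformly over $\theta\in\Theta$, $\beta$ near $\beta_0$ and $\alpha\in[1/2,1]$. The uniform law of large numbers gives $W_N\to W$ with all derivatives, uniformly on this set. Direct differentiation at $(\beta_0,1)$ gives
$$W\equiv1,\qquad\partial_\alpha W=\Phi(\theta),\qquad\partial_\beta W\cdot h=-\mathbb E_\theta s_h .$$
Each squared Sobolev norm of $W_N(\cdot\,;\beta_0,1)-1$ has expectation $O(1/N)$. By Sobolev embedding, its $C^2(\Theta)$ norm is $O_P(N^{-1/2})=o_P(\eta_N)$. Consequently, whenever $\beta_N\to\beta_0$ in probability,
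$$1-W_N(\theta;\beta_N,\alpha_N)=\eta_N\Phi(\theta)+\mathbb E_\theta s_{\beta_N-\beta_0}+o_P(\eta_N+|\beta_N-\beta_0|)\quad\text{in }C^2(\Theta).\tag{12}$$

Consider the map
$$\Psi_N(\beta)=\big(W_N(u_j;\beta,\alpha_N)-1,\ \nabla_\theta W_N(u_j;\beta,\alpha_N)\big)_{j\le k}.$$
It converges in $C^1$ near $\beta_0$ to a map which vanishes at $\beta_0$. The derivative of the limit there is
$$h\mapsto-(\mathbb E_\theta s_h,\nabla\mathbb E_\theta s_h)_{\theta=\theta_1,\dots,\theta_k},$$
which is invertible by (R2). So, with probability tending to one, $\Psi_N$ has exactly one zero $\beta_N$ in a fixed small ball about $\beta_0$, and $\beta_N\to\beta_0$.

Evaluating (12) and its gradient at the atoms of $Q_{\beta_N}$ gives $\beta_N-\beta_0=\eta_Nh_\star+o_P(\eta_N)$. Substituting this back into (12),
$$\big(1-W_N(\cdot\,;\beta_N,\alpha_N)\big)/\eta_N\to\psi\quad\text{in }C^2(\Theta),\text{ in probability}.\tag{13}$$

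Suppose that $\psi$ is strict. With probability tending to one, $1-W_N$ is strictly convex on fixed small balls about the sources and positive outside them. It vanishes with its gradient at each $u_j$. Hence $W_N\le1$, with equality exactly at the $u_j$. Also $\sum_jv_j=\sum_jv_jW_N(u_j)=1$. By (1), $Q_{\beta_N}$ is optimal.

By strict convexity of $-\log$, any other optimal ensemble has the same values $\int p_\theta(z_n)^{\alpha_N}Q(d\theta)$. It therefore has the same profile and is supported on the $u_j$. Mixing it with $Q_{\beta_N}$ would give a second zero of $\Psi_N$ near $\beta_N$. This proves uniqueness.

Suppose instead that $\psi(\theta)<0$ for some $\theta$. An optimal $Q_\beta$ with $\beta$ in the small ball must satisfy $\Psi_N(\beta)=0$, so $\beta=\beta_N$. But (13) then gives $W_N(\theta)>1$, contradicting (1). ∎

### Proof of Proposition 5

*Collinear sources.* Condition (R1) follows from Gaussian tails, and (R2) from the linear independence of exponential polynomials.

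First take $d=1$. Since $p_G''/p_G=\sum_j\tau_j\{(z-\theta_j)^2-1\}$, we have
$$\psi=-f*\varphi_1,\qquad f=-\tfrac12\,p_G''/p_G-s_{h_\star}.$$
The function $f$ is the pointwise limit of
$$\frac1\eta\Big(\frac{p_G}{Q_{\beta_0+\eta h_\star}*\varphi_{1+\eta}}-1\Big)\qquad\text{as }\eta\downarrow0,$$
so it is $k$-peaked by Lemma 1. It is not constant, because $f(z)\sim-z^2/2$ at infinity. Both $f$ and $f'$ grow polynomially.

Order the sources increasingly. Since $\psi$ has a double zero at each, Rolle's theorem gives zeros $y_1<\dots<y_{2k-1}$ of $\psi'$ with $y_{2j-1}=\theta_j$. By Lemma 3, $\psi'(x)/\prod_i(x-y_i)>0$ on $\mathbb R$. Thus $\psi''(\theta_j)>0$ and $\psi>0$ away from the sources.

For general $d$, choose coordinates in which the sources lie on the first axis, and write $\theta=(x,\theta_\perp)$. The $\tau_j$ depend only on the first coordinate of $z$. Uniqueness of $h_\star$ gives $\psi(\theta)=\psi_1(x)+|\theta_\perp|^2/2$, where $\psi_1$ is the univariate certificate. This is strict.

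*Long sequences.* Constants now depend on $G$ and the family $g_\theta$. Call a quantity *negligible* if it is $O(e^{-cT})$ for some $c>0$.

Condition (R1) passes to products by independence. Log-likelihood ratios and their derivatives have moments bounded polynomially in $T$, uniformly under all $p_\theta$. Choose disjoint balls $B_j$ about the sources on which
$$\nabla^2_\theta\operatorname{KL}(g_\theta\|g_{\theta_j})\succeq cI_d,\qquad\int g_\theta\,(g_{\theta_i}/g_{\theta_j})^{1/2}\le e^{-c}\quad(i\ne j).$$
This is possible by continuity, because at $\theta_j$ the two quantities are a Fisher information and a Hellinger affinity.

Since $\tau_i\le(\gamma_ip_{\theta_i}/\gamma_jp_{\theta_j})^{1/2}$, the expectation $\mathbb E_\theta\tau_i$ is negligible on $B_j$ for $i\neq j$. By the Cauchy–Schwarz inequality,
$$\Phi(\theta)-T\operatorname{KL}(g_\theta\|g_{\theta_j})=\sum_{i\ne j}\mathbb E_\theta\Big[\tau_i\log\frac{p_{\theta_j}}{p_{\theta_i}}\Big]$$
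is negligible in $C^2(B_j)$.

For the same reason, the Gram matrix of the functions $\tau_j$ and $\tau_j\nabla\log p_{\theta_j}$ in $L^2(P^\star)$ differs negligibly from the block-diagonal matrix with blocks $\gamma_j\operatorname{diag}(1,TI(\theta_j))$. Here $I$ is the Fisher information of $g_\theta$. This proves (R2) for large $T$.

The values $\Phi(\theta_j)$ and $\nabla\Phi(\theta_j)$ are negligible, so the coefficients of $s_{h_\star}$ in this basis are negligible. Hence $\mathbb E_\theta s_{h_\star}$ is negligible in $C^2(\Theta)$. For large $T$, $\psi$ therefore has a positive definite Hessian on each $B_j$, and it vanishes with its gradient at $\theta_j$. Outside the balls, identifiability and compactness give
$$\Phi(\theta)\ge\mathbb E_\theta\min_j\log(p_\theta/p_{\theta_j})\ge cT-C\sqrt T .$$
So $\psi$ is strict for large $T$. ∎

### Proof of Proposition 6

Identify $\mathbb R^2$ with $\mathbb C$, and let $\varphi_v$ denote the $\mathcal N(0,vI_2)$ density. Put $\zeta=e^{2\pi i/3}$ and let $G_b$ be uniform on $b,b\zeta,b\zeta^2$. We may take $G=G_a$ with $a\le1/2$. Constants are absolute.

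The optimal ensemble minimises $\operatorname{KL}(p_G\|Q*\varphi_{1+t})$. It is unique, by strict convexity and injectivity of Gaussian convolution, so it is invariant under multiplication by $\zeta$. If it had at most three atoms, it would therefore equal $G_b$ for some $|b|\le1$.

*Three atoms.* Under $p_G$ and $G_b*\varphi_{1+t}$, the expectations of $|z|^2$ differ by $a^2-|b|^2-2t$, and those of $z^3$ differ by $a^3-b^3$. If $|b|^2\ge a^2-t$, the first difference has modulus at least $t$. Otherwise the second has modulus at least $a(a^2-|b|^2)\ge at$. By (9),
$$\operatorname{KL}(p_G\|G_b*\varphi_{1+t})\ge c\,a^2t^2.\tag{14}$$

*Four atoms.* For $\kappa\in[0,1/4]$, let
$$X_\kappa\sim\big(1-(1-2\kappa)^3\big)\delta_0+(1-2\kappa)^3G_{1/(1-2\kappa)},\qquad V_\kappa=X_\kappa+\sqrt\kappa Z,$$
where $Z\sim\mathcal N(0,I_2)$ is independent of $X_\kappa$. Then $\mathbb E|V_\kappa|^2=\mathbb EV_\kappa^3=1$, and $\mathbb EV_\kappa=\mathbb EV_\kappa^2=\mathbb EV_\kappa^2\overline{V_\kappa}=0$ by symmetry. So the moments of $V_\kappa$ up to order three do not depend on $\kappa$.

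Put $q_{a,\kappa}(z)=\mathbb E\varphi_1(z-aV_\kappa)$. This is a mixture of four Gaussians with covariance $(1+\kappa a^2)I_2$ and centres in $\Theta$, and $q_{a,0}=p_G$. It is smooth in $(a,\kappa)$, with $|\partial_\kappa\partial_a^4q_{a,\kappa}(z)|\le Ce^{-|z|^2/3}$. The moment identities give $\partial_\kappa\partial_a^jq_{a,\kappa}=0$ at $a=0$ for $j\le3$. By Taylor's theorem,
$$|q_{a,\kappa}(z)-p_G(z)|\le C\kappa a^4e^{-|z|^2/3}.$$
Jensen's inequality gives $q_{a,\kappa}\ge e^{-a^2/2}\varphi_1$. Taking $\kappa=t/a^2$, we obtain an admissible ensemble with
$$\operatorname{KL}(p_G\|q_{a,\kappa})\le\chi^2(p_G\|q_{a,\kappa})\le Ca^4t^2 .$$
For small $a$ this is below the bound (14), so no $G_b$ is optimal. ∎

### Proof of Corollary 2

By Proposition 2, $\widetilde W=W_{P_N,Q}-\alpha\lambda U/N$ is $k$-modal for every $Q$. A solution of (4) has Lebesgue density proportional to $\exp(N\widetilde W/(\lambda\alpha))$, which proves the first claim. For $Q=Q^M$,
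$$\partial_{u_i}\mathcal J=-\frac{N}{\alpha M}\widetilde W'(u_i),$$
which proves the second.

Suppose that two particles sit at $y$. Moving them to $y\pm h$ changes $\mathcal J$ by $-Nh^2\widetilde W''(y)/(\alpha M)+o(h^2)$. A positive semidefinite Hessian therefore forces $\widetilde W''(y)\le0$.

Suppose there are $k+1$ such positions $y_0<\dots<y_k$. On $\Theta$, write $\widetilde W'$ as a positive smooth function times a non-zero polynomial $P$ of degree at most $2k-1$. Then $P(y_i)=0$ and $P'(y_i)\le0$. With $\omega(x)=\prod_i(x-y_i)$, the polynomial $P/\omega$ has degree less than $k$, so
$$0=(P/\omega)[y_0,\dots,y_k]=\sum_{i=0}^k\frac{P'(y_i)}{\omega'(y_i)^2}.$$
Every $P'(y_i)$ must vanish. Then $P$ has $2k+2$ zeros counted with multiplicity, a contradiction. ∎

## B Related work

**α-Rényi and predictively oriented posteriors.** The loss, the responsibilities, equation (4) and the particle objective are from [1], which builds on the predictively oriented posteriors of [19]. The case of one source, at the population level, is [1, Proposition 2].

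**Support of the NPMLE.** Counting atoms through the maxima of a gradient function is the approach of [2, 3]. The general support bounds of [3, 4] grow with $N$. For finite Gaussian mixtures on an interval, Corollary 1 gives the best possible bound $k$ and determines exactly which values of $\alpha$ achieve it.

**Total positivity.** Lemma 3 is a form of the classical variation-diminishing property [13], which Silverman [16] used to count modes. Sign-change arguments for mixtures appear in [17]. The closest use we know is [18], which counts the zeros of the population gradient function at $\alpha=1$ in order to analyse EM with free weights. A zero count of that kind can also bound the support of the population optimum. Posterior modes and equally weighted particles need not lie on one level set of the profile, so they require the count of critical points in Proposition 1.

**Moment comparisons.** Wu and Yang [14] showed that finitely many moments control the distance between finite mixtures. Zhang and Volgushev [15, Lemma 2.1] extended this to the case where one measure is arbitrary with bounded support. Lemma 4 adapts their idea to a second measure with a Gaussian component. The estimation bound inside the proof of Proposition 3 is a version of the parametric rate of [5]. The exponent $1/(2k)$ is also the rate for estimating an unknown common variance in [14], and the quadrature example in Lemma 2 follows their moment-matching constructions.

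**Super-resolution.** The certificate $\psi$ is the analogue, for this objective, of the non-degenerate source condition of Duval and Peyré [8], and the proof of Proposition 4 follows their strategy. Duval [9] verified that condition without separation for Gaussian deconvolution by penalised least squares. Those results concern a fixed signal and small regularisation. Propositions 1 and 2 instead hold uniformly over source configurations and apply to every ensemble, whether or not it is optimal.
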